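\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{\LARGE \bf Monte Carlo Grid Dynamic Programming:\\
A Short Proof of Almost Sure Convergence by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Programming (DP) on a Monte Carlo grid reuses one set of particles at every time-step, so the function being averaged depends on the sample that averages it. This dependence is usually handled by uniform error bounds, which require a regular transition density. This paper gives a short proof of the almost sure convergence theorem of Ramadan, Al-Tawaha, Shouman, Atallah and Jin, based instead on the fact that the algorithm ignores the order of its particles. The proof consists of one lemma and a backward induction, and the only limit theorems it uses are the strong law of large numbers and dominated convergence. The noise density is arbitrary, and bounded measurable costs and measurable dynamics suffice. Sampled controls, discounted value and policy iteration, and probabilistic constraints follow from the same lemma. An example shows that uniform convergence fails under the hypotheses of the theorem.
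\end{abstract}

\section{Introduction}

Stochastic optimal control problems with a continuous state rarely have closed-form solutions. Solving them by Dynamic Programming (DP) requires a finite representation of the value function and a rule for computing its expectation. The self-approximating method of Rust \cite{rust} obtains both from one random sample of states. Ramadan et al.\ \cite{ramadan} draw this sample from a general density, correct for it by self-normalized importance weights, and state that the resulting value functions converge almost surely \cite[Corollary~1]{ramadan}. They place no regularity condition on the noise density and no lower bound on the sampling density.

Several analyses of such schemes are available under stronger conditions. In \cite{rust}, the sample is uniform, the transition density is Lipschitz, and the error is bounded in the supremum norm by an inequality for empirical processes. General sampling densities are treated in \cite{kristensen}, through smoothing and a functional Taylor expansion. The stochastic mesh \cite{broadie} uses different points at each time-step and converges in probability under moment conditions \cite{avramidis}. Its controlled version \cite{belomestny} is analyzed by empirical process bounds, for Lipschitz densities bounded above and away from zero. The simplest argument we know in this literature, that of \cite{rust} and \cite{belomestny}, bounds the one-step error uniformly over states and accumulates these bounds over time. It yields rates, which we do not seek. However, under the hypotheses of \cite{ramadan} the uniform error need not tend to zero (Example~\ref{ex:one}).

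The argument in \cite{ramadan} avoids uniform bounds by using $N^+$ particles at one time-step and $N^-$ at the preceding one, and sending the two numbers to infinity in turn. The algorithm has $N^+=N^-$, and iterated limits do not determine the limit along the diagonal: both iterated limits of the indicator of $\{N^+=N^-\}$ are zero. The dependence between time-steps therefore still has to be addressed.

This paper proves the theorem for the algorithm as it is run. Since the particles are interchangeable, the average error over all particles is controlled by the error at one of them, and that error vanishes by the induction hypothesis. Different from \cite{rust,kristensen,belomestny}, we need no empirical process theory, no Lipschitz estimate, and no moment of the weights beyond the first.

The probabilistic device is classical. The swapping step in Lemma~\ref{lem:main} is the proof of Doob's maximal inequality for the reversed martingale of symmetric averages \cite[Ch.~VII]{doob}. Its combination with dominated convergence is the idea of Hunt's lemma, see \cite[Theorem~2]{blackwell}, and of Maker's ergodic theorem \cite{maker}. Our contribution is to notice that this device closes the DP induction. We write the step out, so none of these results is assumed. After the finite-horizon theorem we derive its extensions, and we end with two examples that delimit the statements.

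\section{Finite-Horizon}\label{sec:finite}

Let the state evolve in $\X\subset\R^{r_x}$ according to
\[
x_{k+1}=f(x_k,u_k)+w_k,\qquad u_k\in\mathbb U\subset\R^{r_u},
\]
where the $w_k$ are i.i.d.\ with a Borel density $\mathcal W:\R^{r_x}\to[0,\infty)$. For a function $g$ on $\X$, write
\[
Pg(x,u)=\int_{\X} g(y)\,\mathcal W(y-f(x,u))\,dy .
\]
The admissible controls $U(x)=\{u\in\mathbb U\mid P1(x,u)=1\}$ are those that keep the state in $\X$. Given stage costs $\ell_0,\dots,\ell_{T-1}$ and a terminal cost $\ell_T$, the value functions are $V_T=\ell_T$ and
\begin{equation}\label{eq:dp}
V_k(x)=\min_{u\in U(x)}\{\ell_k(x,u)+PV_{k+1}(x,u)\}.
\end{equation}

\begin{assumption}\label{as:one}
\begin{enumerate}
\item $\X$ is compact, $\mathbb U$ is finite, and every state has an admissible control.
\item $f$ and $\ell_0,\dots,\ell_T$ are measurable.
\item The costs take values in $[0,\infty)$ and, outside a Lebesgue-null set of states, do not exceed a constant $\beta$.
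\end{enumerate}
\end{assumption}

This is weaker than Assumption~1 of \cite{ramadan}, where $f$ and the costs are Lipschitz almost everywhere: a function that is Lipschitz outside a null subset of a compact set is Lebesgue measurable and is bounded outside that subset. The sets $\{x\mid u\in U(x)\}$ and the functions $V_k$ are measurable by Tonelli's theorem.

Let the particles $\xi^1,\xi^2,\dots$ be i.i.d.\ with a density $\mathcal X$ on $\X$ that is positive almost everywhere.\footnote{This is the meaning of $\operatorname{supp}(\mathcal X)=\X$ in importance sampling. No particle ever visits a set on which $\mathcal X$ vanishes.} For $u\in U(x)$, the likelihood ratio $\mathcal M(x,u,y)=\mathcal W(y-f(x,u))/\mathcal X(y)$ satisfies
\begin{equation}\label{eq:is}
\E\{\mathcal M(x,u,\xi^j)\,g(\xi^j)\}=Pg(x,u).
\end{equation}
The self-normalized estimate of this expectation is
\begin{equation}\label{eq:pn}
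P_Ng(x,u)=\frac{\sum_{j=1}^N\mathcal M(x,u,\xi^j)\,g(\xi^j)}{\sum_{j=1}^N\mathcal M(x,u,\xi^j)} .
\end{equation}
If the denominator vanishes, we take the plain average of the $g(\xi^j)$. The algorithm of \cite{ramadan} is \eqref{eq:dp} with $P_N$ in place of $P$. It stores only the value weights $\Omega_k^j=\tilde V_k^N(\xi^j)$, $j\le N$.

\begin{algorithm}[ht]
\caption{Particle DP of \cite{ramadan}}\label{alg}
\begin{algorithmic}[0]
\State Draw $\xi^1,\dots,\xi^N$ and set $\tilde V_T^N=\ell_T$.
\For{$k=T-1,\dots,0$}
\begin{equation}\label{eq:pdp}
\tilde V_k^N(x)=\min_{u\in U(x)}\{\ell_k(x,u)+P_N\tilde V_{k+1}^N(x,u)\}.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

We first show that importance sampling remains consistent when the integrand depends symmetrically on the sample. The theorem then follows by backward induction.

\begin{lemma}\label{lem:main}
Let $g:\X\to\R$ be measurable, and let $g_N(y)$ be a measurable function of $(y,\xi^1,\dots,\xi^N)$ that is symmetric in $\xi^1,\dots,\xi^N$. Suppose that, for some constant $B$ and every $j$, almost surely
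\[
\sup_N|g_N(\xi^j)|\le B\quad\text{and}\quad g_N(\xi^j)\to g(\xi^j).
\]
Let $z$ be a fixed state or one of the particles. Then, almost surely, $P_Ng_N(z,u)\to Pg(z,u)$ for all $u\in U(z)$.
\end{lemma}

\begin{proof}
Swapping two particles preserves the law of the sample and, for large $N$, the function $P_Ng_N$. We may therefore assume that $z$ is fixed or $z=\xi^1$. Fix $u$ in the finite set $\mathbb U$. Put $m_j=\mathcal M(z,u,\xi^j)$ if $u\in U(z)$ and $m_j=0$ otherwise, so that $\E\,m_2\le1$ by \eqref{eq:is}.

Given $\xi^1$, the pairs $(m_j,\xi^j)$, $j\ge2$, are i.i.d., and a single term does not affect a limit of averages. By \eqref{eq:is} and the strong law of large numbers, almost surely on $\{u\in U(z)\}$,
\[
\frac1N\sum_{j=1}^N m_j\to1,\qquad \frac1N\sum_{j=1}^N m_j\,g(\xi^j)\to Pg(z,u).
\]
It remains to replace $g$ by $g_N$ in the second sum. Put $Y_{N,j}=m_j|g_N(\xi^j)-g(\xi^j)|\le 2Bm_j$. Since $Y_{N,1}/N\to0$, it suffices to show that
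\[
A_N:=\frac1{N-1}\sum_{j=2}^N Y_{N,j}\to0\quad\text{almost surely.}
\]

Fix $\delta>0$ and integers $2\le a\le b$, and let $Z_a=\sup_{N\ge a}Y_{N,2}$. Let $C_N$ be the event that $N$ is the \emph{last} index in $[a,b]$ with $A_N>\delta$. For $2\le j\le N$, swapping $\xi^2$ and $\xi^j$ turns $Y_{N,j}$ into $Y_{N,2}$ and leaves $A_N,\dots,A_b$, hence $C_N$, unchanged. Thus
\[
\delta\Pr(C_N)\le\E\{A_N1_{C_N}\}=\E\{Y_{N,2}1_{C_N}\}\le\E\{Z_a1_{C_N}\}.
\]
Summing over the disjoint events $C_a,\dots,C_b$ and letting $b\to\infty$ gives
\[
\delta\Pr\Big(\sup_{N\ge a}A_N>\delta\Big)\le\E\,Z_a .
\]
By hypothesis, $Z_a\to0$ almost surely as $a\to\infty$, and $Z_a\le2Bm_2$. Dominated convergence gives $\E\,Z_a\to0$. Hence $\limsup_N A_N\le\delta$ almost surely, for every $\delta>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:one} hold, and let $z$ be any fixed state in $\X$ or one of the particles. Then, for $k=0,\dots,T$,
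\[
\tilde V_k^N(z)\to V_k(z)\quad\text{almost surely, as }N\to\infty .
\]
Moreover, almost surely, for all large $N$ every minimizer in \eqref{eq:pdp} at $z$ is a minimizer in \eqref{eq:dp}.
\end{theorem}

\begin{proof}
The operator $P_N$ takes a convex combination of values at the particles and ignores their order. Hence each $\tilde V_k^N$ is symmetric in $\xi^1,\dots,\xi^N$, and $0\le\tilde V_k^N(\xi^j)\le(T+1)\beta$ almost surely.

The claim is trivial for $k=T$. If it holds for $k+1$, then Lemma~\ref{lem:main} applies with $g_N=\tilde V_{k+1}^N$ and $g=V_{k+1}$. So each of the finitely many terms of the minimum \eqref{eq:pdp} at $z$ converges almost surely to the corresponding term of \eqref{eq:dp}. Both assertions follow for $k$.
\end{proof}

This completes the proof of \cite[Corollary~1]{ramadan}. The rest of the paper concerns its complements and extensions.

\begin{remark}\label{rem:general}
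The dynamics entered only through \eqref{eq:is}. The proof is therefore valid on any measurable state space, provided that the controls are finite in number, each admissible transition law has a jointly measurable density $\mathcal M$ with respect to the law of a particle, and the costs are essentially bounded under that law.
\end{remark}

\begin{remark}\label{rem:uniform}
By Fubini's theorem, almost surely the convergence holds at almost every state. Example~\ref{ex:one} shows that, under the hypotheses of \cite{ramadan}, one null event cannot serve for all states.

If $\mathcal W$ is continuous, however, the convergence is almost surely uniform on $\X$. Indeed, admissibility forces $\mathcal W$ to have compact support and $K=\{f(x,u)\mid x\in\X,\,u\in U(x)\}$ to be bounded. The numerator and denominator of $P_N\tilde V_{k+1}^N$, divided by $N$, are functions of $t=f(x,u)\in K$. They are uniformly equicontinuous, because $\mathcal W$ is uniformly continuous and $N^{-1}\sum_{j\le N}1/\mathcal X(\xi^j)\to\operatorname{vol}(\X)$. By the proof of Lemma~\ref{lem:main}, they converge almost surely on a countable dense subset of $K$ to the continuous functions $\int_\X V_{k+1}(y)\mathcal W(y-t)\,dy$ and $1$. Hence they converge uniformly on $K$, and so does their ratio.
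\end{remark}

We next allow compact control sets and sample them, as in \cite[Proposition~2]{ramadan}. Continuity in the control replaces the Lipschitz condition used there.

\begin{assumption}\label{as:two}
Assumption~\ref{as:one} holds, except that $\mathbb U$ may be infinite. Each $U(x)$ is compact, and $f(x,\cdot)$ and $\ell_k(x,\cdot)$ are continuous on it. Each state $x$ has a random list $\nu=(\nu^1,\nu^2,\dots)$ of points of $U(x)$, which is almost surely dense in $U(x)$ and whose law is measurable in $x$.
\end{assumption}

Independent draws from a law with support $U(x)$ form such a list, since they almost surely visit each of the countably many rational open balls that meet $U(x)$. Lists are drawn independently for the particles and for the state at which we evaluate. A random grid shared by all states is also covered, by conditioning on it.

Let $\tilde V_k^{N,n}(x,\nu)$ be the output of Algorithm~\ref{alg} when each minimum runs over the first $n$ entries of the list. The DP equation with the same restriction is $\hat V_T^n(x,\nu)=\ell_T(x)$ and
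\begin{equation}\label{eq:restricted}
\hat V_k^n(x,\nu)=\min_{q\le n}\big\{\ell_k(x,\nu^q)+\E\,\hat V_{k+1}^n(y,\nu')\big\},
\end{equation}
where $y=f(x,\nu^q)+w_k$ and $\nu'$ is a list drawn for $y$.

\begin{proposition}\label{prop:compact}
Under Assumption~\ref{as:two}, for every $x\in\X$ and every $k$, almost surely
\[
\tilde V_k^{N,n}(x,\nu)\xrightarrow[N\to\infty]{}\hat V_k^n(x,\nu)\xrightarrow[n\to\infty]{}V_k(x),
\]
and every limit point of the minimizing controls in \eqref{eq:restricted} is a minimizer in \eqref{eq:dp}.
\end{proposition}

\begin{proof}
Regard $(x,\nu)$ as the state and $q\le n$ as the control. The particles with their lists are i.i.d. Given $y$, the list $\nu'$ has the same law for a successor state as for a particle, so the likelihood ratio is still $\mathcal M(x,\nu^q,y)$. The first limit is thus Theorem~\ref{thm:main}, by Remark~\ref{rem:general}.

For the second, we show by backward induction that $V_k$ is measurable, that $\hat V_k^n(x,\nu)\ge V_k(x)$, and that $\hat V_k^n(x,\nu)\to V_k(x)$ for every dense list. This is trivial for $k=T$; assume it for $k+1$. All value functions are at most $(T+1)\beta$ at almost every state. The function $\mathcal B(u)=\ell_k(x,u)+PV_{k+1}(x,u)$ is continuous on $U(x)$, because $t\mapsto\mathcal W(\cdot-t)$ is continuous into $L^1$, as it is for every integrable function. Hence $V_k(x)=\inf_q\mathcal B(\nu^q)$ for dense $\nu$, and averaging over $\nu$ shows that $V_k$ is measurable.

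The $q$th term of \eqref{eq:restricted} is at least $\mathcal B(\nu^q)$ and tends to it by dominated convergence. If $\hat u_n$ is a minimizing control, then
\begin{gather*}
V_k(x)\le\mathcal B(\hat u_n)\le\hat V_k^n(x,\nu),\\
\limsup_n\hat V_k^n(x,\nu)\le\inf_q\mathcal B(\nu^q)=V_k(x),
\end{gather*}
the last equality for dense $\nu$. This completes the induction. It also gives $\mathcal B(\hat u_n)\to V_k(x)$, so limit points of $\hat u_n$ minimize $\mathcal B$.
\end{proof}

The limits are taken in the same order as in \cite{ramadan}. Example~\ref{ex:two} shows that they cannot be reversed.

\section{Infinite-Horizon Discounted Cost}

Return to Assumption~\ref{as:one}, with a single stage cost $0\le\ell\le\beta$ and a discount factor $\alpha\in(0,1)$. On bounded measurable functions, with the supremum norm $\|\cdot\|$, define
\[
\Gamma g(x)=\min_{u\in U(x)}\{\ell(x,u)+\alpha Pg(x,u)\},
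\]
and define $\Gamma_N$ in the same way with $P_N$. Both operators are monotone $\alpha$-contractions, since $P$ and $P_N$ are averages. Their fixed points, the optimal cost $V$ and its approximation $\tilde V^N$, have norm at most $B=\beta/(1-\alpha)$. Algorithm~2 of \cite{ramadan} iterates $\Gamma_N$.\footnote{The factor $\alpha$ is missing from the update displayed there, but is present in the formula for $\tilde V^N$ that follows it.}

\begin{corollary}
Let $g_N$ be initial functions, possibly random, with $C=\sup_N\|g_N\|<\infty$. For every $x\in\X$, almost surely,
\[
\Gamma_N^Tg_N(x)\to V(x)\quad\text{as }\min(N,T)\to\infty .
\]
The same limit holds for $\tilde V^N(x)$ and for the cost $J_T^N(x)$ of the $T$th policy of policy iteration in the particle model.
\end{corollary}

\begin{proof}
All iterates of $g_N$ have norm at most $B+C$. For $T\ge S$, contraction gives $\|\Gamma_N^Tg_N-\Gamma_N^S0\|\le\alpha^S(B+C)$ and $\|V-\Gamma^S0\|\le\alpha^SB$. Therefore
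\[
|\Gamma_N^Tg_N(x)-V(x)|\le\alpha^S(2B+C)+|\Gamma_N^S0(x)-\Gamma^S0(x)| .
\]
Almost surely the last term tends to zero for every $S$, by Theorem~\ref{thm:main} with horizon $S$, costs $\alpha^k\ell$ and zero terminal cost. Let $N,T\to\infty$ and then $S\to\infty$. The choice $g_N=\tilde V^N$ gives the claim for the fixed point.

For policy iteration, let $\pi$ be greedy for $J_T^N$, and let $\Gamma_{N,\pi}$ be $\Gamma_N$ with the control set to $\pi$, so that $J_{T+1}^N$ is its fixed point. Then $\Gamma_{N,\pi}J_T^N=\Gamma_NJ_T^N\le J_T^N$. Iterating the two monotone operators gives $J_{T+1}^N\le\Gamma_NJ_T^N$ and $\tilde V^N\le J_T^N$. Hence $\tilde V^N\le J_T^N\le\Gamma_N^TJ_0^N$ with $\|J_0^N\|\le B$, and both bounds tend to $V(x)$ at $x$.
\end{proof}

\section{Probabilistic Constraints}

Let $\mathbb S\subset\X$ be a measurable safe set and $\epsilon$ the tolerated violation probability. The convergence $P_N1_{\mathbb S}(x,u)\to P1_{\mathbb S}(x,u)$ of the estimated safety probability, stated in \cite{ramadan}, is the case $g_N=g=1_{\mathbb S}$ of Lemma~\ref{lem:main}. The algorithm there also discards particles that have no safe control, so the discarded set depends on the sample. This dependence is symmetric, and the lemma covers it too.

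In the setting of Assumption~\ref{as:one}, put $D_T=\X\setminus\mathbb S$ and
\begin{align*}
\bar U_k(x)&=\{u\in U(x)\mid P1_{D_{k+1}}(x,u)\le\epsilon\},\\
D_k&=D_{k+1}\cup\{x\mid\bar U_k(x)=\emptyset\}.
\end{align*}
Outside $D_k$, define $\bar V_k$ by the recursion \eqref{eq:dp} with $\bar U_k$ in place of $U$. On $D_k$, set $\bar V_k=\rho$ for a constant $\rho\ge0$. (No such value is specified in \cite{ramadan}; the choice $\rho=0$ drops the discarded particles from the weighted sum.) Replacing $P$ by $P_N$ throughout defines $\bar U_k^N$, $D_k^N$ and $\bar V_k^N$. Call $x$ \emph{regular} if $P1_{D_{k+1}}(x,u)\ne\epsilon$ for all $k<T$ and $u\in U(x)$.

\begin{proposition}
Suppose that almost every state is regular, and let $z$ be a regular state or a particle. Then, for every $k$, almost surely $1_{D_k^N}(z)\to1_{D_k}(z)$ and $\bar V_k^N(z)\to\bar V_k(z)$.
\end{proposition}

\begin{proof}
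The claim is trivial for $k=T$; assume it for $k+1$. Apply Lemma~\ref{lem:main} to $g_N=1_{D_{k+1}^N}$. Since $z$ is almost surely regular, $\bar U_k^N(z)=\bar U_k(z)$ for all large $N$. With the induction hypothesis, this gives $1_{D_k^N}(z)=1_{D_k}(z)$ for all large $N$. If $z\in D_k$, both values are then $\rho$. Otherwise, apply the lemma to $g_N=\bar V_{k+1}^N$, which is bounded at the particles by $\rho+(T+1)\beta$, and minimize over $\bar U_k(z)$.
\end{proof}

\section{Examples}

Both examples satisfy the Lipschitz hypotheses of \cite{ramadan}. We take $\X=[0,2]$, uniform particles, $T=1$, $\ell_1(y)=y$, and $\mathcal W(w)=1/(2\sqrt w)$ on $(0,1]$, zero elsewhere. If $f(x,u)=t\in[0,1]$, then $P\ell_1=t+1/3$. Write $P_N\ell_1=t+R_N(t)$. Whenever the denominator is nonzero,
\[
R_N(t)=\frac{\sum_{j\le N}(\xi^j-t)\,\mathcal W(\xi^j-t)}{\sum_{j\le N}\mathcal W(\xi^j-t)} .
\]
The numerator lies in $[0,N/2]$, and the denominator tends to infinity as $t$ increases to a particle. Hence
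\begin{equation}\label{eq:spike}
R_N(t)\to0\quad\text{as }t\uparrow\xi^j\in(0,1),\ j\le N.
\end{equation}

\begin{example}\label{ex:one}
Take a single control, $f(x,u)=x/2$ and $\ell_0=0$, so that $\tilde V_0^N(2t)-V_0(2t)=R_N(t)-1/3$. By \eqref{eq:spike}, $\|\tilde V_0^N-V_0\|\ge1/3$ as soon as a particle falls in $(0,1)$. Thus uniform convergence fails.

Convergence at all states simultaneously fails as well. Whenever $\xi^N\in(0,1)$, choose an open interval $I_N\subset(0,1)$ with right endpoint $\xi^N$ on which $R_N<1/6$; otherwise let $I_N=\emptyset$. Almost surely every tail of the sample is dense, so $\bigcup_{N\ge a}I_N$ is open and dense in $(0,1)$ for every $a$. By Baire's theorem these sets have a common point $t$. Then $\tilde V_0^N(2t)<V_0(2t)-1/6$ for infinitely many $N$.
\end{example}

\begin{example}\label{ex:two}
Take $\mathbb U=[0,1]$, $f(x,u)=u$ and $\ell_0(x,u)=1-u$. Then $V_0=4/3$, while $\tilde V_0^{N,n}=1+\min_{q\le n}R_N(\nu^q)$. By \eqref{eq:spike}, almost surely $\lim_n\tilde V_0^{N,n}\le1$ for all large $N$. Reversing the limits in Proposition~\ref{prop:compact} therefore gives the wrong value.
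\end{example}

\section{Conclusion}

Almost sure convergence of DP on a Monte Carlo grid follows from the symmetry of the algorithm in its particles, together with the normalization that keeps the value weights bounded. One lemma accounts for the reuse of the sample, with no regularity of the dynamics or the densities. The argument gives no rate and has no bearing on the curse of dimensionality. Uniform convergence requires a further condition on the noise density, and continuity is sufficient.

\end{document}
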